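# Complexity of Decentralized Control: One Reduction for the Special Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen and Zilberstein proved that finite-horizon decentralized MDPs remain NEXP-complete under each of three restrictions: independent rewards, event-driven interactions, and state-dependent actions. We obtain all three results from one short reduction. The first agent receives two random locations of a tiling board and names a tile for each. The second overhears one location, without the first knowing which, and must name the same tile for it. Each agent makes a single decision, so the echo phase of the earlier proofs disappears, along with the argument that agents echo truthfully. The reduction also shows that hardness persists when influence runs in only one direction.

## 1 Earlier proofs of NEXP-completeness

Bernstein, Zilberstein, and Immerman [1] proved NEXP-completeness for Dec-POMDPs with two agents and for Dec-MDPs with three. Their system gives each of two agents a board location and tracks, out of their sight, how the locations are related. A two-agent Dec-MDP cannot hide any state from both agents jointly. Bernstein et al. [2] overcame this by having the agents echo their locations back, bit by bit, and proving that a secret spot check keeps them truthful.

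Allen and Zilberstein [3] adapt the echo construction to three restricted models, relying on its correctness proof each time. Their results are Theorems 4, 5, and 7 in the supplement to [3], and we know of no later simplification. We reprove them as Theorems 2, 3, and 4 below. The only result we assume is the NEXP-completeness of TILING.

Several ingredients are borrowed. The four tiling tests, and the bitwise generation of locations under finite memory, come from [1]. Asking one player all the questions and a second player a random one of them is the *oracularization* technique of Fortnow, Rompel, and Sipser [4]. Receiving one of two messages without the sender learning which is the pattern of *oblivious transfer* [5]. Passing a bit by means of a dependency or a forced action comes from [3]. Our contribution is to combine these so that one agent can run the tiling tests openly, in its own local state.

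We first fix the decision problem. An $N$-agent *Dec-POMDP* has a finite state set $S$, an initial state, and finite action and observation sets for each agent. It has transition probabilities $P(s'\mid s,a)$, observation probabilities $O(o\mid a,s')$, and rewards $R(s,a)$, where $a$ and $o$ are joint actions and observations. It is a *Dec-MDP* if the joint observation always determines the current state.

A *policy* maps each agent's own observation histories to its actions. Its *value* is the expected total reward over times $0,\dots,T$. We ask whether some policy has value at least a given threshold. Models are given by explicit tables of rationals, and the horizon $T$ is written in unary. (Our instances also satisfy $T<|S|$, the convention of [1].)

**Theorem 1** (Upper Bound)**.** The finite-horizon Dec-POMDP problem is in NEXP.

*Proof.* Guess a policy, which is a table of at most exponential size. A *run*, meaning a full sequence of states, joint actions, and joint observations, has polynomial length. Its probability under the policy is a product of table entries, or zero if it disobeys the policy. Enumerate the exponentially many runs, sum their rewards weighted by their probabilities in exact arithmetic, and compare with the threshold. □

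### 1.1 The TILING problem

An instance consists of an integer $n\ge1$ written in binary, a set $L$ of tiles with a distinguished member $t^*$, and relations $H,V\subseteq L^2$. The *board* is $\{0,\dots,n-1\}^2$. A map $f$ from the board to $L$ is a *consistent tiling* if $f(0,0)=t^*$ and

$$\langle f(x,y),f(x+1,y)\rangle\in H,\qquad \langle f(x,y),f(x,y+1)\rangle\in V$$

whenever the two locations involved are on the board. Deciding whether a consistent tiling exists is NEXP-complete [6, 7].

Let $m$ be the number of bits of $n$. A *location* is any pair $p=(x,y)$ of $m$-bit numbers, possibly off the board. We write it as $2m$ bits: those of $x$ and then those of $y$, most significant first.

Call a pair of tiles $(t_0,t_1)$ *legal* for locations $p_0=(x_0,y_0)$ and $p_1=(x_1,y_1)$ if either $p_1$ is off the board or all four of the following tests hold:

1. If $p_1=p_0$, then $t_0=t_1$.
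2. If $p_0=(0,0)$, then $t_0=t^*$.
3. If $p_1-p_0=(1,0)$, then $(t_0,t_1)\in H$.
4. If $p_1-p_0=(0,1)$, then $(t_0,t_1)\in V$.

These tests need only constant memory about the locations. Write $[z]=\max(-1,\min(2,z))$. Legality is determined by the two tiles and the six clipped differences

$$d=\big([x_0-0],\ [x_1-x_0],\ [n-x_1],\ [y_0-0],\ [y_1-y_0],\ [n-y_1]\big).$$

Appending one bit to each of two numbers changes their difference from $z$ to $2z+e$, where $e\in\{-1,0,1\}$ is the difference of the new bits. Moreover,

$$[2z+e]=[\,2[z]+e\,]. \tag{1}$$

Indeed, both sides equal $-1$ if $z\le-1$, both equal $2$ if $z\ge2$, and otherwise $[z]=z$. So we can compute $d$ while reading $p_0$ and $p_1$ in parallel. Start from $d=0$, apply (1) to the first three entries for $m$ steps, and then apply it to the last three for $m$ steps. The step number determines which bit of $n$ to use.

## 2 Factored Dec-MDPs and independence

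We use the models of [3].

**Definition 1** (Factored Dec-MDP)**.** A Dec-MDP is *factored* if $S=S_0\times S_1\times\dots\times S_N$, where $S_0$ is shared and $S_i$ belongs to agent $i$. The *local state* of agent $i$ is $\hat s_i=(s_0,s_i)$. The problem is *locally fully observable* if each agent's observation determines its local state.

**Definition 2** (Reward Independence)**.** A factored Dec-MDP is *reward independent* if $R$ is a function of local rewards $R_i(\hat s_i,a_i)$ and, with all else fixed, ranks the actions of agent $i$ exactly as $R_i$ does. In particular, *additive* rewards $R=\sum_iR_i$ are independent.

It suffices to prove each lower bound for two agents, since further agents can be given one private state, one action, and zero reward.

## 3 The basic reduction

Given a TILING instance, we build a two-agent Dec-MDP $\mathcal D$. Agent 1, the *speaker*, receives random locations $p_0$ and $p_1$. Agent 2, the *listener*, receives a private random bit $c$ and overhears $p_c$. The speaker must name a legal pair $(t_0,t_1)$, and the listener must name $t_c$.

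### 3.1 Details of the reduction: states and observations

Let $T=2m+3$, and let $\Sigma$ be the disjoint union of $\{0,1\}$ and $L$. A state has three parts.

**Both agents.** $S_0$ holds a clock $k\in\{0,\dots,T\}$.

**Speaker.** $S_1$ holds two symbols $w_0,w_1\in\Sigma$ and the memory $d\in\{-1,0,1,2\}^6$.

**Listener.** $S_2$ holds a channel $c\in\{0,1\}$, a guess $g\in\Sigma$, and a received bit $b\in\{0,1\}$.

Initially $g=1$ and everything else is zero. Each agent observes exactly its local state. The only link between the agents is the *signal*

$$\beta(s)=\begin{cases}1&\text{if } w_c=g,\\ 0&\text{otherwise.}\end{cases}$$

While $g=1$ and $w_c$ is a bit, the signal is that bit. Once $g$ and $w_c$ are tiles, it says whether they agree.

### 3.2 Details of the reduction: action transitions

The action sets are $A_1=L^2$ and $A_2=L$. Step $k$ advances the clock from $k-1$ to $k$. Every step sets $b$ to $\beta(s)$, where $s$ is the state being left. The only other changes are the following.

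**Generate (steps $1,\dots,2m$).** Step $k$ replaces $w_0$ and $w_1$ by independent fair bits. These are the $k$th bits of $p_0$ and $p_1$, and $d$ is updated from them by (1). Step 1 also replaces $c$ by an independent fair bit.

**Query (step $2m+2$).** The speaker's action is stored in $(w_0,w_1)$, and the listener's action is stored in $g$.

Thus steps $2m+1$ and $2m+3$ merely deliver a signal: first the last bit of $p_c$, and then the outcome of the tile comparison. The process ends at time $T$. By construction, the transitions factor as

$$P(s'\mid s,a_1,a_2)=P_1(\hat s_1'\mid \hat s_1,a_1)\;P_2\big(\hat s_2'\mid \hat s_2,a_2,\beta(s)\big). \tag{2}$$

### 3.3 Details of the reduction: rewards

The reward is $R_1(\hat s_1)+R_2(\hat s_2)$, and both terms are zero before time $T$. At time $T$:

- $R_1=0$ if $(w_0,w_1)$ is a legal pair of tiles according to $d$, and $R_1=-1$ otherwise.
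- $R_2=0$ if $b=1$, and $R_2=-1$ otherwise.

There are $\mathcal O(m|L|^3)$ states, and all the tables can be written in polynomial time.

### 3.4 The proof of correctness

**Proposition 1.** $\mathcal D$ has a policy of value at least $0$ if and only if a consistent tiling exists.

*Proof.* Only the actions chosen at time $2m+1$, for the Query step, have any effect. At that time the speaker's observation history encodes exactly $(p_0,p_1)$, and the listener's encodes exactly $(c,p_c)$. A policy therefore amounts to an arbitrary choice of functions $F,f_0,f_1$, where the speaker plays $F(p_0,p_1)\in L^2$ and the listener plays $f_c(p_c)\in L$.

Rewards are never positive, and every triple $(p_0,p_1,c)$ has positive probability. So the value is at least $0$ exactly when neither agent is ever penalized, that is, when for all $p_0,p_1$,

$$F(p_0,p_1)=\big(f_0(p_0),f_1(p_1)\big)\quad\text{and this pair is legal for } p_0,p_1. \tag{3}$$

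Suppose (3) holds. Test 1 shows that $f_0$ and $f_1$ agree on the board. Tests 2–4 then show that their common restriction to the board is a consistent tiling.

Conversely, extend a consistent tiling $f$ arbitrarily to all locations, and put $f_0=f_1=f$ and $F(p_0,p_1)=(f(p_0),f(p_1))$. If $p_1$ is on the board, the premise of each test puts $p_0$ on the board too, and its conclusion holds because $f$ is a consistent tiling. Hence (3) holds. □

### 3.5 Discussion of the reduction

In [1, 2, 3], the agents must not know how the two locations are related when they choose tiles. For that reason the two-agent Dec-MDP proofs compute the relation afterwards, from the agents' reports, and must then rule out false reports. Here the speaker may know everything about both locations. Since it does not know $c$, both of its tiles must match the listener's answers. Each of those answers depends on one location only, which is the equality in (3).

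## 4 Three subclasses of interactions

It remains to express $\mathcal D$ in each model. The following theorems hold for any number $N\ge2$ of agents. In all three lower bounds, the speaker's transitions, observations, rewards, and available actions are unaffected by the listener.

### 4.1 Reward-independent models

**Theorem 2.** The finite-horizon problem for factored, reward-independent Dec-MDPs is NEXP-complete, even with local full observability.

*Proof.* Theorem 1 gives the upper bound. The process $\mathcal D$ is factored and has additive rewards. Each agent observes its local state, and the two local states determine the global state. Proposition 1 therefore gives the lower bound. □

### 4.2 Event-driven interactions

This model is due to Becker et al. [8]. It is factored and locally fully observable, with additive rewards and the following kind of transitions.

**Definition 3** (Events and Dependencies)**.** An *event* for agent $i$ is a set $E$ of triples $(\hat s_i,a_i,\hat s_i')$. It has *occurred* if the agent's history so far contains one of these transitions. It is *proper* if no history contains more than one occurrence of a member of $E$.

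A *dependency* $\langle E,D\rangle$ pairs a proper event for one agent with a set $D$ of local state-action pairs for another. No pair belongs to two dependencies. The *indicator* of a pair is $1$ if the pair belongs to a dependency whose event has occurred, and $0$ otherwise. An agent's transition probabilities depend only on its local state, its action, and their indicator. It observes the indicator after acting.

**Theorem 3.** The finite-horizon problem for factored Dec-MDPs with local full observability, independent rewards, and event-driven interactions is NEXP-complete.

The proof of Theorem 1 gives the upper bound, because all indicators can be read off a run.

*Proof of Lower Bound.* Keep the states, actions, and rewards of $\mathcal D$. Use the local transition functions in (2), with the listener's indicator in place of $\beta(s)$. For each $1\le k<T$, $c\in\{0,1\}$, and $g\in\Sigma$, introduce the dependency $\langle E_{k,c,g},D_{k,c,g}\rangle$, where:

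- $E_{k,c,g}$ consists of the speaker's transitions from clock $k-1$ to clock $k$ that end with $w_c=g$;
- $D_{k,c,g}$ consists of the listener's state-action pairs with clock $k$, channel $c$, and guess $g$.

The events are proper because step $k$ happens only once, and the sets $D_{k,c,g}$ are disjoint. There are fewer than $|S|$ dependencies, each of polynomial size.

At time $k$, with $1\le k<T$, the event $E_{k,c,g}$ has occurred exactly when the speaker's current state has $w_c=g$. So the listener's indicator equals $\beta(s)$. At time $0$, both are $0$. Observing the indicator tells the listener nothing new, since it is stored in $b$, and the speaker's indicator is always $0$. The resulting process is thus $\mathcal D$ itself, and Proposition 1 applies. □

### 4.3 State-dependent actions

This model is due to Guo and Lesser [9].

**Definition 4** (State-Dependent Actions)**.** In a factored Dec-MDP with *state-dependent actions*, the transition function is a product of local functions $P_i(\hat s_i'\mid\hat s_i,a_i)$, and the reward is $\sum_iR_i(\hat s_i)$. In global state $s$, agent $i$ must choose from a nonempty set $B_i(s)\subseteq A_i$. It observes its local state and this set.

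As in the reduction of [3], policies may depend on observation histories.

**Theorem 4.** The finite-horizon problem for factored Dec-MDPs with local full observability, independent rewards, and state-dependent actions is NEXP-complete.

The proof of Theorem 1 again gives the upper bound, with the guess restricted to policies that choose available actions.

*Proof of Lower Bound.* Keep the states and rewards of $\mathcal D$. Leave the speaker unchanged, with all its actions always available. Give the listener the action set $L\times\{0,1\}$, and put

$$B_2(s)=L\times\{\beta(s)\}.$$

On action $(a,e)$, the listener moves according to $P_2(\hat s_2'\mid\hat s_2,a,e)$. This function is purely local, and since $e=\beta(s)$ is forced, the transitions are those of (2).

The listener now sees each signal one step earlier. However, its choice still matters only at time $2m+1$, and the signal at that time just repeats the last bit of $p_c$. Its history at that time therefore still encodes exactly $(c,p_c)$, and the proof of Proposition 1 applies unchanged. □
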